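\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A short convergence proof for U-max softmax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The U-max algorithm of Fagan and Iyengar fits a softmax model by stochastic
gradient descent (SGD), resetting an auxiliary variable whenever it is too
small. Their convergence theorem says that U-max reaches the optimum at a rate
no worse than that of SGD. The original argument compares single steps of the
two methods and does not control a whole run. We give a short and complete
proof under the same learning rate condition. By completing one square, we show
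that the Moreau envelope of the objective obeys the textbook SGD recursion
whether or not a reset occurs.
\end{abstract}

\section{Introduction}
Given covariates $x_1,\dots,x_N\in\mathbb{R}^D$ with labels
$y_i\in\{1,\dots,K\}$, softmax regression chooses $W=[w_1,\dots,w_K]$ to
maximize
\begin{equation}\label{eq:L}
L(W)=-\sum_{i=1}^N\log S_i-\frac{\mu}{2}\|W\|^2,\qquad
S_i=1+\sum_{k\neq y_i}e^{z_{ik}},\qquad z_{ik}=x_i^\top(w_k-w_{y_i}).
\end{equation}
Here $K\geq2$, $\mu>0$, and all norms are Euclidean. When there are many
classes, evaluating $S_i$ at every iteration is too costly.

Building on \citet{raman}, \citet{fagan} avoid this cost by storing an estimate
$u_i$ of $\log S_i$ and sampling one datapoint and one class at a time. Their
U-max method prevents overflow by resetting $u_i$ when the sample reveals it to
be much too small. Their convergence theorem (Proposition~5 of that paper)
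states that if the learning rate is at most $\delta^2/(4B_f^2)$, where $\delta$
is the reset threshold and $B_f$ bounds the gradients, then U-max converges to
the maximizer of \eqref{eq:L} at least as fast as SGD. Later work stabilizes
the problem by changing the objective \citep{gladin} or the update of $u_i$
\citep{wei}. We know of no later proof for U-max itself.

The difficulty is that one sample determines both the reset and the gradient,
so the gradient that U-max uses is biased. The original proof computes a
Hessian, applies Taylor's theorem, compares objective values after one step,
and then relies on the known rate of SGD. It leaves two gaps. The comparison
assumes a common starting point, so it cannot be iterated. It also assumes that
projection never raises the objective, which is false
(Appendix~\ref{app:examples}).

In this paper we measure progress by the Moreau envelope \citep{moreau}, which
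handles the reset, the bias and the projection in one inequality. Using the
envelope as a potential for projected SGD is the idea of
\citet[Theorem~2.1]{davis}; see \citet{condat} for a recent development. The
new observation is that a step with a reset satisfies the same inequality as a
step without one, and that $\delta^2/(4B_f^2)$ is the right envelope parameter.
The proof needs no Hessian matrix, no lemma of \citet{fagan} and no convergence
theorem for SGD.

Our contributions are to:
\begin{enumerate}
\item Prove the U-max convergence theorem, with an explicit bound at every
iteration, and show that the resets eventually stop (Section~\ref{sec:umax}).
\item Show that the constant factor in this bound cannot be removed
(Appendix~\ref{app:examples}).
\item As a separate and smaller simplification, derive the guarantees for
single-sample Implicit SGD, the other method of \citet{fagan}, without duality
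or the Lambert-W function (Section~\ref{sec:implicit}).
\end{enumerate}

\section{Double-sum objective}\label{sec:setup}
\subsection{Definition and variable bounds}
We use the formulation and constants of \citet{fagan}. For $\theta=(u,W)$ let
\[
f(\theta)=\sum_{i=1}^N\big(u_i+e^{-u_i}S_i\big)+\frac{\mu}{2}\|W\|^2 .
\]
The minimum over $u$ is $N-L(W)$, attained at $u_i=\log S_i$. Thus $f$ has a
unique minimizer $\theta^*=(u^*,W^*)$, and $W^*$ maximizes $L$. Draw $i$
uniformly and then $k\neq y_i$ uniformly, and let $1/\beta_j$ be the
probability that $j\in\{y_i,k\}$. Then $f=\E f_{ik}$, where
\[
f_{ik}(\theta)=N\big(u_i+e^{-u_i}+(K-1)e^{z_{ik}-u_i}\big)
+\frac{\mu}{2}\big(\beta_{y_i}\|w_{y_i}\|^2+\beta_k\|w_k\|^2\big).
\]
Let $P$ be the projection onto $\Theta=[0,B_u]^N\times\{\|W\|\leq B_W\}$, where
\[
B_W^2=\frac{2N\log K}{\mu},\qquad
B_u=\log\big(1+(K-1)e^{2B_W\max_i\|x_i\|}\big).
\]
By Cauchy--Schwarz, $0\leq\log S_i\leq B_u$ whenever $\|W\|\leq B_W$. Since
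$\frac\mu2\|W^*\|^2\leq-L(W^*)\leq-L(0)=N\log K$, we have $\theta^*\in\Theta$.
On $\Theta$ the function $f$ is $m$-strongly convex with
$m=\min\{\mu,e^{-B_u}\}$, because it is $\sum_ie^{-u_i}+\frac\mu2\|W\|^2$ plus
linear functions and exponentials of linear functions.

Throughout, $B_f$ is any number with $\|\nabla f_{ik}(\theta)\|\leq B_f$ for
all $i$, all $k\neq y_i$ and all $\theta\in\Theta$. In particular $f$ is
$B_f$-Lipschitz on $\Theta$.

\subsection{Rate of projected SGD}\label{sec:sgd}
Fix $\theta^{(0)}\in\Theta$ and deterministic learning rates $\eta_t>0$.
Projected SGD maps $\theta$ to $P(\theta-\eta_t\nabla f_{ik}(\theta))$, with an
independent sample at each iteration. Our benchmark is the classical bound on
its mean squared distance to $\theta^*$ \citep[Section~2.1]{nemirovski}:
\begin{equation}\label{eq:r}
r_0=\|\theta^{(0)}-\theta^*\|^2,\qquad
r_{t+1}=\max\{1-2m\eta_t,0\}\,r_t+\eta_t^2B_f^2 .
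\end{equation}
If $\eta_t\to0$ and $\sum_t\eta_t=\infty$ then $r_t\to0$, since for each
$\epsilon>0$ we eventually have
$r_{t+1}-\epsilon\leq(1-2m\eta_t)(r_t-\epsilon)$. If $\eta_t=1/(m(t+t_0))$ with
$t_0\geq2$, then $r_t\leq\max\{t_0r_0,B_f^2/m^2\}/(t+t_0)$ by induction, using
$(n-1)/n^2\leq1/(n+1)$.

\section{Guarantees for the stable methods}
\subsection{U-max}\label{sec:umax}
An iteration of U-max with threshold $\delta>0$ samples $(i,k)$ and computes
$\ell=\log(1+e^{z_{ik}})$ at the current point $\theta^{(t)}$. If
$u_i\leq\ell-\delta$, it \emph{resets} $u_i$ to $\ell$. Writing $\bar\theta$
for the resulting point, which is $\theta^{(t)}$ if there is no reset, it moves
to
\[
\theta^{(t+1)}=P\big(\bar\theta-\eta_t\nabla f_{ik}(\bar\theta)\big).
\]
Here is the convergence theorem, with the comparison to SGD made
explicit.\footnote{The original statement leaves the conditions on the schedule
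in (iii) implicit. Some such conditions are needed for SGD to converge too.}

\begin{prop}\label{prop:umax}
Suppose that $\eta_t\leq\lambda:=\delta^2/(4B_f^2)$ for all $t$, and let
$\kappa=1+1/(m\lambda)$. Then the U-max iterates have the following properties.
\begin{enumerate}
\item[(i)] Each step is at least as good as the SGD step with the same starting
point and sample:
\[
f(\theta^{(t+1)})\leq
f\big(P(\theta^{(t)}-\eta_t\nabla f_{ik}(\theta^{(t)}))\big).
\]
\item[(ii)] The whole run has the SGD rate:
$\E\|\theta^{(t)}-\theta^*\|^2\leq\kappa\,r_t$ for all $t$.
\item[(iii)] If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then
$\theta^{(t)}\to\theta^*$ in mean square. If also $\sum_t\eta_t^2<\infty$, then
almost surely $\theta^{(t)}\to\theta^*$ and only finitely many resets occur.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:umax}.
\end{proof}

Part (i) is the comparison at which the original proof aims, with the
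projection applied to both methods. It takes just the two displays
\eqref{eq:drop} and \eqref{eq:onestep}. Part (ii) gives the rate $O(1/t)$ for
$\eta_t=1/(m(t+t_0))$ with $t_0\geq\max\{2,1/(m\lambda)\}$. The log-likelihood
converges at the same rate, because $f$ is smooth and $\nabla f(\theta^*)=0$,
so that on $\Theta$
\[
0\leq L(W^*)-L(W)\leq f(\theta)-f(\theta^*)=O(\|\theta-\theta^*\|^2).
\]

The factor $\kappa$ cannot be dropped. At a fixed iteration, U-max can be worse
than a separate run of SGD by an arbitrarily large factor
(Appendix~\ref{app:examples}), so the theorem must be read as a statement about
rates. In almost sure asymptotic rates, however, not even a constant is lost.
Under the last hypothesis of (iii), U-max eventually coincides with one of the
countably many SGD runs that branch off from it and use the same samples. It
therefore inherits every almost sure asymptotic bound that SGD satisfies from
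all starting points and times.

The proof also covers mini-batches. Replace $f_{ik}$ by its average over the
batch, and for each sampled datapoint take
$\ell=\log(1+\sum_ke^{z_{ik}})$, summing over the distinct sampled classes
$k\neq y_i$.\footnote{The pseudocode of \citet{fagan} samples classes with
replacement. A repeated class must be counted only once in $\ell$, since
otherwise $e^\ell\leq S_i$ can fail.} The only property of $\ell$ that we use
is $e^\ell\leq S_i$.

\subsection{Implicit SGD}\label{sec:implicit}
Implicit SGD moves from $\tilde\theta=(\tilde u,\tilde W)$ to the solution of
$\theta=\tilde\theta-\eta\nabla f_{ik}(\theta)$, which exists and is unique
because $f_{ik}$ is convex. For generalized linear models such updates are
known to reduce to a bracketed scalar equation \citep{toulis}.
\citet[Propositions~2 and~4]{fagan} obtain a reduction for the softmax by
dualizing and applying the Lambert-W function. Starting from the equation for
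$u_i$ makes both steps unnecessary. Put
\[
c_j=1+\eta\mu\beta_j,\qquad
z=x_i^\top\Big(\frac{\tilde w_k}{c_k}-\frac{\tilde w_{y_i}}{c_{y_i}}\Big),\qquad
q=\|x_i\|^2\Big(\frac1{c_k}+\frac1{c_{y_i}}\Big).
\]

\begin{prop}\label{prop:implicit}
Let $\tilde u_i\geq0$. The implicit update has $u_i>0$ and
\begin{equation}\label{eq:implicit}
w_k=\frac{\tilde w_k-sx_i}{c_k},\qquad
w_{y_i}=\frac{\tilde w_{y_i}+sx_i}{c_{y_i}},\qquad
s=u_i-\tilde u_i+\eta N(1-e^{-u_i}).
\end{equation}
Let $R=|z-\tilde u_i|+2\eta N\|x_i\|^2+\log K$. After two inner products,
bisection finds $u_i$ to accuracy $\epsilon\in(0,R]$ with at most
$\log_2(R/\epsilon)$ scalar function evaluations. If $x_i\neq0$, the step
coefficient is linearly bounded:
$0<s\leq\max\{\eta N,(z-\tilde u_i+\log K)/q\}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:implicit}.
\end{proof}

\section{Conclusion}
The convergence of U-max follows from the usual SGD recursion once squared
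distance is replaced by the Moreau envelope. Beyond strong convexity and
bounded gradients, the argument needs only that a reset stays feasible and
lowers the objective by a fixed amount. It therefore applies to any safeguard
with these two properties, even one that depends on the current sample. Like
the original theorem, it requires $\mu>0$, and its worst-case constants can be
exponentially large.

\appendix

\section{Proof of the U-max guarantee}\label{app:umax}
Let $h=f-f(\theta^*)$. For $\theta\in\Theta$ define the rescaled Moreau
envelope
\begin{equation}\label{eq:V}
V(\theta)=\min_{p\in\Theta}\big\{\|\theta-p\|^2+2\lambda h(p)\big\}.
\end{equation}
We first record that $V$ behaves like a squared distance. This is standard
convex analysis and does not involve U-max; compare
\citet[Proposition~3.2]{elhishi}.

\begin{lemma}\label{lem:V}
Let $p$ attain the minimum in \eqref{eq:V} and put $d=\theta-p$. Then
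\[
\kappa^{-1}\|\theta-\theta^*\|^2\leq V(\theta)\leq\|\theta-\theta^*\|^2
\qquad\text{and}\qquad
\nabla f(\theta)^\top d\geq mV(\theta).
\]
\end{lemma}
\begin{proof}
The candidate $\theta^*$ in \eqref{eq:V} gives the upper bound on $V$. With
$v=p-\theta^*$, strong convexity and Cauchy--Schwarz give
$V(\theta)\geq\|d\|^2+\lambda m\|v\|^2\geq\|d+v\|^2/\kappa$.

Optimality of $p$ means that $(\nabla f(p)-d/\lambda)^\top(\theta'-p)\geq0$ for
all $\theta'\in\Theta$. Use this with $\theta'=\theta^*$ in the first line
below and $\theta'=\theta$ in the second, together with strong convexity:
\begin{gather*}
h(p)\leq\nabla f(p)^\top v-\frac m2\|v\|^2
\leq\frac{d^\top v}{\lambda}-\frac m2\|v\|^2\leq\frac{\|d\|^2}{2m\lambda^2},\\
mV(\theta)\leq m\|d\|^2+\frac{\|d\|^2}{\lambda}
\leq m\|d\|^2+\nabla f(p)^\top d\leq\nabla f(\theta)^\top d.\qedhere
\end{gather*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:umax}]
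Write $\theta,\theta^+,\eta$ for $\theta^{(t)},\theta^{(t+1)},\eta_t$, and let
$g=\nabla f_{ik}(\theta)$ be the gradient \emph{before} any reset, which is
unbiased. A reset raises $u_i$ by some $\Delta\geq\delta$ to the value
$\ell\leq\log S_i\leq B_u$. So after a reset $\bar\theta\in\Theta$ and
\begin{equation}\label{eq:drop}
f(\theta)-f(\bar\theta)=S_ie^{-\ell}(e^\Delta-1)-\Delta
\geq e^\Delta-1-\Delta\geq\delta^2/2=2\lambda B_f^2 .
\end{equation}

\noindent\textbf{Part (i).} Without a reset the two steps agree. A projected
gradient step from a point of $\Theta$ has length at most $\eta B_f$, so with a
reset
\begin{equation}\label{eq:onestep}
f(\theta^+)\leq f(\bar\theta)+\eta B_f^2\leq f(\theta)-\eta B_f^2
\leq f(P(\theta-\eta g)).
\end{equation}

\noindent\textbf{Part (ii).} Take $p$ and $d$ as in Lemma~\ref{lem:V}. They do
not depend on the current sample. We claim that for every sample
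\begin{equation}\label{eq:key}
V(\theta^+)\leq V(\theta)-2\eta\,g^\top d+\eta^2B_f^2 .
\end{equation}
Without a reset, use the candidate $p$ in the definition of $V(\theta^+)$. As
$P$ is nonexpansive, $V(\theta^+)\leq\|d-\eta g\|^2+2\lambda h(p)$, and
expanding gives \eqref{eq:key}. With a reset, use the candidate $\bar\theta$.
By \eqref{eq:drop} and $h(\theta)\leq h(p)+B_f\|d\|$,
\begin{align*}
V(\theta^+)-\eta^2B_f^2\leq2\lambda h(\bar\theta)
&\leq2\lambda\big(h(p)+B_f\|d\|-2\lambda B_f^2\big)\\
&=V(\theta)-2\lambda B_f\|d\|-\big(\|d\|-2\lambda B_f\big)^2,
\end{align*}
and \eqref{eq:key} follows because $\eta\,g^\top d\leq\lambda B_f\|d\|$.
Averaging \eqref{eq:key} over the sample and applying Lemma~\ref{lem:V},
\begin{equation}\label{eq:recursion}
\E[V(\theta^+)\mid\theta]\leq(1-2m\eta)V(\theta)+\eta^2B_f^2 .
\end{equation}
Since $V(\theta^{(0)})\leq r_0$, comparison with \eqref{eq:r} gives
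$\E V(\theta^{(t)})\leq r_t$. Hence
$\E\|\theta^{(t)}-\theta^*\|^2\leq\kappa r_t$.

\medskip
\noindent\textbf{Part (iii).} Mean square convergence holds because $r_t\to0$.
For the rest we use the usual supermartingale argument \citep{robbins}. By
\eqref{eq:recursion}, $V(\theta^{(t)})+B_f^2\sum_{j\geq t}\eta_j^2$ is a
nonnegative supermartingale, so it converges almost surely. Its mean tends to
zero, so by Fatou's lemma its limit is zero. Thus $\theta^{(t)}\to\theta^*$.
Eventually $h(\theta^{(t)})<\delta^2/2$, and then \eqref{eq:drop} rules out any
further reset.
\end{proof}

\section{Proof of the Implicit SGD guarantee}\label{app:implicit}
\begin{proof}[Proof of Proposition~\ref{prop:implicit}]
Write $u,\tilde u$ for $u_i,\tilde u_i$ and put $a=\eta N$. Let
$s=a(K-1)e^{z_{ik}-u}>0$, evaluated at the new point. The $w_k$, $w_{y_i}$ and
$u_i$ components of $\theta=\tilde\theta-\eta\nabla f_{ik}(\theta)$ are the
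three equations in \eqref{eq:implicit}. The third expresses $s$ as an
increasing function $s(u)$ with $s(0)\leq0$, so $u>0$. The first two give
$z_{ik}=z-qs$. Hence $u$ is the root of the strictly increasing function
\[
u\mapsto s(u)-a(K-1)e^{z-qs(u)-u},
\]
whose coefficients require only the inner products $z$ and $\|x_i\|^2$.

If $u\leq\tilde u$ then $s\leq a$, so $e^{z-qs-u}\leq1$ and $u\geq z-qa$. If
$u>\tilde u$ then $a(1-e^{-u})<s\leq a(K-1)e^{z-u}$, so $e^u<1+(K-1)e^z$. As
$\tilde u\geq0$, in both cases
\[
\min\{\tilde u,z\}-qa\leq u\leq\max\{\tilde u,z\}+\log K .
\]
This interval has length at most $R$. After $\lfloor\log_2(R/\epsilon)\rfloor$
bisections the midpoint is within $\epsilon$ of $u$. Finally, if $s>a$ then
$u>\tilde u$ and $(K-1)e^{z-qs-u}>1$, so $qs<z-\tilde u+\log K$.
\end{proof}

\section{Limits of the comparison with SGD}\label{app:examples}
These two examples explain the form of Proposition~\ref{prop:umax}. They are
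not used in its proof.

\medskip
\noindent\textbf{Projection can raise $f$.} Take $N=D=1$, $x_1=1$, $K=20$ and
$\mu=2\log20$, so that $B_W=1$. Set $u=0$, $w_{y_1}=\rho$ and all other weights
to zero. Then $f=1+19e^{-\rho}+\rho^2\log20$, whose derivative at $\rho=1$ is
$2\log20-19/e<0$. Projecting from $\rho$ slightly above $1$ therefore
raises~$f$.

\medskip
\noindent\textbf{The factor $\kappa$ is needed.} Take $N=D=1$, $K=2$, $y_1=1$,
$x_1=x\geq1$ and $\mu=2x^2$. There is only one possible sample. Both U-max and
SGD preserve the line $W=(-z,z)/(2x)$, on which $f$ equals
\[
F(u,z)=u+e^{-u}(1+e^z)+z^2/2 .
\]
A gradient step subtracts $(\eta\,\partial_uF,\;2x^2\eta\,\partial_zF)$ from
$(u,z)$. Neither $m$ nor the feasible rectangle for $(u,z)$ depends on $x$, and
we may take $B_f=Cx$ for an absolute constant $C$. The minimizer has
$z^*=-e^{z^*-u^*}<0$, and so $u^*<\log2$.

Start at $(u^*,0)$ with $\delta=(\log2-u^*)/2$ and $\eta=c/x^2$. Here $c>0$ is
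a constant, at most $\delta^2/(4C^2)$ and small enough that projected gradient
descent on $F(u^*,\cdot)$ with step $2c$ converges. Fix $T\geq1$ and let
$x\to\infty$.

U-max immediately resets $u$ to $\log2$. Each step lowers $u$ by at most
$\eta$, since $\partial_uF\leq1$. So for large $x$ we have
$\|\theta^{(T)}-\theta^*\|\geq\delta$ and $h(\theta^{(T)})\geq m\delta^2/2$.
Since $r_T=O(x^{-2})$ and $\kappa=O(x^2)$, a factor of the order of $\kappa$ is
necessary in Proposition~\ref{prop:umax}(ii).

Meanwhile the $T$-th SGD iterate tends to $(u^*,z_T)$, where $z_T$ is the
$T$-th iterate of projected gradient descent on $F(u^*,\cdot)$. As
$z_T\to z^*$, taking first $T$ and then $x$ large makes both the distance and
the objective gap of SGD arbitrarily small, while those of U-max stay bounded
away from zero.

\end{document}
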